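\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\iga}{\mathcal{C}_{\mathsf{IGA}}}
\newcommand{\aczero}{\mathrm{AC}^0}
\newcommand{\dlliter}{\text{DL-Lite}_{\mathcal{R}}}
\newcommand{\ra}{\rightarrow}
\newcommand{\run}{\mathsf{run}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\First}{\mathit{First}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\Le}{\mathit{Le}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Word}{\mathsf{Word}}
\newcommand{\Tidy}{\mathsf{Tidy}}

\begin{document}
\title{CQE under Epistemic Dependencies:\\
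First-Order Rewritability without Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{CQE under EDs: FO-Rewritability without Boundedness}
\institute{}
\maketitle

\begin{abstract}
We study Controlled Query Evaluation (CQE) under full epistemic dependencies,
with queries answered from the intersection of the optimal ground atom censors.
Marconi, Ricci and Rosati obtain first-order (FO) rewritings for this semantics
by bounding the number of facts needed to explain why a fact is withheld. We
show that, already for the empty TBox, neither their method nor any other
algorithm can cover all FO-rewritable policies. From a context-free language
$L$ we construct a full policy that has bounded explanations iff $L$ is finite,
and that makes all Boolean unions of conjunctive queries FO-rewritable iff $L$
is star-free. It follows that, for every $d$, some FO-rewritable full policy has
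a ground query that needs depth-$d$ circuits of size $2^{N^{\Omega(1)}}$ on $N$
constants. It also follows that FO-rewritability of full policies is
$\Sigma^0_2$-complete, that rewritings are not computable even when promised to
exist, and that $\aczero$ data complexity does not imply FO-rewritability.
Finally, with a nonempty $\dlliter$ TBox, we give a counterexample to the
sufficient condition for rewritability stated by those authors.
\end{abstract}

\section{Introduction}

In \emph{Controlled Query Evaluation} (CQE), a system answers queries over an
ontology while withholding enough information to respect a policy. Policies can
be written as \emph{epistemic dependencies} (EDs)~\cite{CLMRS24}, which allow
one statement to be revealed only together with another. A \emph{GA
censor}~\cite{CLRS24} is a set of entailed facts that respects the policy, and a
query is \emph{IGA-entailed} if it follows from the facts common to all maximal
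GA censors. In practice one wants this problem to be \emph{first-order (FO)
rewritable}, so that a database engine can solve it.

Marconi, Ricci and Rosati~\cite{MRR25} studied IGA-entailment for \emph{full}
EDs, whose heads have no existential variables. They proved it coNP-hard in data
complexity, and gave a rewriting algorithm for \emph{expandable} policies, those
that admit rewritings into unions of conjunctive queries when read as ordinary
rules. The algorithm rests on a locality property. Whenever a fact is withheld,
there is a censor of bounded size that cannot be extended to include it. We say
that such a policy has \emph{bounded clashes}. This property reaches further
than expandability does.

\begin{example}
Suppose that two steps in a chain of command may be disclosed only together with
their composition:
\[
\forall x,y,z\,\big(K(\mathsf{reportsTo}(x,y)\land\mathsf{reportsTo}(y,z))
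\ra K\,\mathsf{reportsTo}(x,z)\big).
\]
With an empty TBox, the censors are the transitive subrelations of the data. The
policy is not expandable, since it computes a transitive closure. Yet adding
$(a,b)$ to a transitive relation $\C$ only forces the pairs $(x,y)$ with $x=a$
or $(x,a)\in\C$, and $y=b$ or $(b,y)\in\C$. If such a pair is missing from the
data, the restriction of $\C$ to $\{x,a,b,y\}$ already excludes $(a,b)$. So
clashes are bounded, and every query has an FO rewriting.
\hfill$\blacksquare$
\end{example}

One may therefore expect bounded clashes to be the exact limit of
FO-rewritability. This is how Datalog behaves. An FO-definable Datalog query is
bounded~\cite{AG94,Ros08}, so it has a rewriting with a single quantifier block.
Although boundedness is undecidable~\cite{GMSV93}, that rewriting can be
computed whenever it exists~\cite{CV97}.

We show that IGA-entailment behaves differently, even with an empty TBox. Our
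main result (Theorem~\ref{thm:main}) turns a context-free language $L$ into a
full policy. The policy has bounded clashes iff $L$ is finite, and it makes
\emph{all} Boolean unions of conjunctive queries FO-rewritable iff $L$ is
star-free. This has three consequences.
\begin{itemize}
\item For the empty TBox, the rewritings of~\cite{MRR25} have quantifier prefix
$\exists^*\forall^*$. No fixed number of quantifier blocks suffices for all
FO-rewritable full policies, even with arbitrary built-in relations. This
follows from an unconditional circuit lower bound (Theorem~\ref{thm:depth}).
\item FO-rewritability of full policies is $\Sigma^0_2$-complete, and no
algorithm finds rewritings for all the policies that have them
(Theorem~\ref{thm:undec}).
\item Some full policy has $\aczero$ data complexity for all queries and is not
FO-rewritable (Theorem~\ref{thm:chain}). So hardness proofs such as those
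of~\cite{MRR25} cannot detect every failure of rewritability.
\end{itemize}
Separately, we show that expandability, as defined in~\cite{MRR25}, does not
guarantee FO-rewritability when the TBox has existential axioms
(Proposition~\ref{prop:tbox}).

With an empty TBox, optimal censors are subset repairs of a database. The
complexity of querying such repairs is known for many classes of
dependencies~\cite{SC10,MR24}, whereas our results concern individual policies.
The work closest in technique comes from finite model theory.
Tait~\cite{Tait59} found an FO property of finite structures that is closed
under extensions and has no existential definition. Ajtai and
Gurevich~\cite{AG94} showed that their boundedness theorem fails for Datalog
with negation or inequality. Dawar and Sankaran~\cite{DS21} iterated Tait's
example to obtain FO properties, definable in Datalog with negation, that need
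arbitrarily many quantifier alternations.

We borrow Tait's idea that an order makes the completeness of a successor chain
FO-testable. Two further steps are needed. First, EDs have neither negation nor
inequality. We obtain the effect of an inequality from two facts that the data
is forced to contain, but that no censor may contain together. Second, a policy
is rewritable only if every query is, including queries about auxiliary
predicates. We give a transformation of full policies that preserves the status
of one chosen fact and gives every other fact bounded clashes.

Section~\ref{sec:prelim} lists the results that we use, and
Section~\ref{sec:framework} defines censors and clashes.
Sections~\ref{sec:words} and~\ref{sec:all} carry out the two steps above.
Section~\ref{sec:negative} derives the lower bounds, Section~\ref{sec:tbox}
treats nonempty TBoxes, and Section~\ref{sec:conclusions} states what remains
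open.

\section{Preliminaries}\label{sec:prelim}

Predicates are unary or binary. A \emph{fact} is a ground atom, and an
\emph{ABox} is a finite set of facts. We abbreviate (union of) conjunctive
queries by (U)CQ, and Boolean UCQ by BUCQ. FO sentences may use equality. They
are evaluated in an ABox under the active domain semantics, with distinct
constants denoting distinct elements.

A word $w\in\Delta^+$ is identified with the structure that has the positions of
$w$ as elements, their order $<$, and a unary predicate $U_a$ for each letter
$a\in\Delta$. A language $L\subseteq\Delta^+$ is \emph{star-free} if an FO
sentence defines it. From such a sentence one can compute a finite automaton for
$L$~\cite{Str94}.

Circuits have AND and OR gates of unbounded fan-in, and negations at the inputs.
An ABox over the constants $0,\dots,N$ is given by one bit for each possible
fact. By $\aczero$ we mean circuit families of constant depth and polynomial
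size, with no uniformity requirement. We use three classical results.

\begin{proposition}[\cite{Has86}]\label{prop:hastad}
For every $d\ge2$ there is $\varepsilon>0$ such that the following holds for all
large $n$. Some formula with $d+1$ alternating levels of AND and OR gates and at
most $n$ leaves has no equivalent depth-$d$ circuit of size less than
$2^{n^\varepsilon}$.
\end{proposition}

\begin{proposition}[\cite{Har67}; see {\cite[Sect.~8.6]{HU79}}]\label{prop:valc}
Let $M$ be a deterministic Turing machine that makes at least three moves on
every input, and let $V_M$ be the language of the standard encodings of its
accepting computations. A context-free grammar for the complement of $V_M$ is
computable from $M$. If $M$ accepts finitely many inputs, then $V_M$ is finite.
Otherwise $V_M$ is not regular.
\end{proposition}

\begin{proposition}[\cite{AB84,FKPS85}]\label{prop:count}
Given $N$ bits of which $t$ are ones, the number
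$\min(t,\lfloor\log_2N\rfloor+1)$ can be computed in $\aczero$.
\end{proposition}

\section{Framework}\label{sec:framework}

Until Section~\ref{sec:tbox} the TBox is empty, and we specialize the
definitions of~\cite{MRR25} to this case. A full ED has the form
$\forall\mathbf{x}\,(Kq_b\ra Kq_h)$, where $q_b$ is a CQ and $q_h$ is $\bot$ or
a conjunction of atoms whose variables are free in $q_b$. A set of facts
satisfies it if, whenever the set entails a ground instance of $q_b$, it entails
the corresponding instance of $q_h$. This just says that the Horn rule
$q_b\ra q_h$ is true in the set. We therefore write full EDs as rules, with a
nonempty body and with one atom or $\bot$ as head. Rules with head $\bot$ are
\emph{denials}.

A \emph{full policy} is a finite set of such rules over a finite signature. It
is \emph{expandable} if its rules other than denials form a
\emph{UCQ-rewritable} set: for every CQ, the answers entailed by these rules and
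an ABox are the answers to some fixed UCQ in that ABox.

We also use nullary predicates, called \emph{flags}. A flag abbreviates $P(0)$,
where $P$ is a unary predicate used nowhere else and $0$ is a fixed constant.
Facts outside the signature, including $P(c)$ for $c\ne0$, affect no rule and
are never withheld, so we ignore them.

\begin{definition}
Let $\P$ be a full policy and $\A$ an ABox. A \emph{(GA) censor} of $\A$ is a
subset of $\A$ that satisfies $\P$. It is \emph{optimal} if it is maximal under
inclusion. A BUCQ is \emph{IGA-entailed} in $\A$ if it is true in the
intersection $\iga(\A)$ of the optimal censors of $\A$.
\end{definition}

A \emph{rewriting} of a BUCQ $q$ is an FO sentence, over the predicates and
constants of $\P$ and $q$, that is true in exactly those ABoxes in which $q$ is
IGA-entailed. The policy $\P$ is \emph{FO-rewritable} if every BUCQ has a
rewriting.

\begin{definition}
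A \emph{clash} for a fact $\delta\in\A$ is a censor $\C$ of $\A$ such that no
censor of $\A$ contains $\C\cup\{\delta\}$. A full policy has \emph{bounded
clashes} if there is $k$ such that, in every ABox, every fact that has a clash
has one with at most $k$ facts.
\end{definition}

The next lemma collects basic properties. Parts (a), (b) and (d) restate the
argument of~\cite{MRR25} for the empty TBox.

\begin{lemma}\label{lem:basic}
Let $\P$ be a full policy.
\begin{itemize}
\item[(a)] A fact $\delta\in\A$ belongs to $\iga(\A)$ iff it has no clash.
\item[(b)] For each $k$ and each predicate $R$, an FO formula expresses that
$R(\mathbf{x})$ has a clash with at most $k$ facts.
\item[(c)] $\P$ is FO-rewritable iff the extension of each predicate in
$\iga(\A)$ is defined in $\A$ by a fixed FO formula. This holds iff each member
of a certain finite set of ground atoms, computable from $\P$, has a rewriting.
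\item[(d)] If $\P$ is expandable, then it has bounded clashes. If it has bounded
clashes, then it is FO-rewritable.
\end{itemize}
\end{lemma}
\begin{proof}
(a) An optimal censor without $\delta$ is a clash. Conversely, an optimal censor
that extends a clash cannot contain $\delta$.

(b) Restricting a censor to a set of constants that includes those of $\P$ gives
a censor. So whether $\C$ is a clash for $\delta$ depends only on the
restriction of $\A$ to the constants of $\C$, $\delta$ and $\P$. For $|\C|\le k$
there are finitely many such restrictions up to isomorphism, and an existential
formula can list the relevant ones.

(c) Substituting the defining formulas for the atoms of a BUCQ gives a
rewriting. For the converse, note that $\iga$ commutes with renamings of the
constants outside $\P$. Up to such renamings there are finitely many ground
atoms. Take a rewriting of one representative of each kind, turn its constants
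outside $\P$ into variables, and combine the results by a case distinction on
equalities. This gives the defining formulas.

(d) Let $\C$ be a clash for $\delta$. The closure of $\C\cup\{\delta\}$ under
the rules other than denials is not a censor of $\A$. So it contains the body of
a rule instance whose head is $\bot$ or is missing from $\A$. By expandability,
this body already follows from $\F\cup\{\delta\}$ for some $\F\subseteq\C$ of
bounded size. The restriction of $\C$ to the constants of $\F$ and $\P$ is then
a clash of bounded size. The second claim follows from (a)--(c). \qed
\end{proof}

\section{A Policy That Reads Words}\label{sec:words}

Fix a context-free language $L\subseteq\Delta^+$ and a grammar for it in Chomsky
normal form, with start symbol $X_0$. The policy $\Q_L$ has the flags $\run$,
$\test$ and $\acc$, the unary predicates $\First$, $\Last$ and $U_a$ for
$a\in\Delta$, and the binary predicates $S$, $\prec$, $\Le$ and $X$ for each
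nonterminal $X$. Its rules are:
\[
\begin{array}{l@{\quad}l@{\quad}l}
\text{(A1)}&\run\land U_a(x)\ra X(x,x)&\text{for productions }X\to a\\
\text{(A2)}&\run\land Y(x,y)\land S(y,y')\land Z(y',z)\ra X(x,z)
  &\text{for productions }X\to YZ\\
\text{(A3)}&\run\land\First(x)\land X_0(x,y)\land\Last(y)\ra\acc\\[3pt]
\text{(B1)}&\run\land S(x,y)\ra x\prec y\\
\text{(B2)}&\run\land x\prec y\land y\prec z\ra x\prec z\\
\text{(B3)}&\run\land x\prec x\ra\bot\\
\text{(B4)}&\run\land U_a(x)\land U_b(x)\ra\bot&\text{for letters }a\ne b\\[3pt]
\text{(C1)}&\run\land\acc\land S(x,y)\land x\prec z\ra\Le(y,z)\\
\text{(C2)}&\run\land\test\land\Le(y,z)\ra y\prec z\\[3pt]
\text{(D1)}&\test\land\Le(x,x)\ra\bot\\
\text{(D2)}&\test\land\acc\ra\bot\\
\text{(D3)}&\test\land X(x,y)\ra\run&\text{for nonterminals }X.
\end{array}
\]

Rules (C1) and (C2) are the two halves of the constraint
\begin{equation}\label{eq:succ}
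S(x,y)\land x\prec z\land y\ne z\ \ra\ y\prec z,
\end{equation}
which is not an ED. By (D2), the two halves never fire in the same censor. By
(D1), the second is never applied to a pair $(y,y)$. Rule (D3) prevents a clash
for $\run$ from using a precomputed part of a derivation in place of the word
itself.

A \emph{path} in a set of facts $\F$ is a sequence $v_1,\dots,v_n$ with $n\ge1$
and $S(v_i,v_{i+1})\in\F$ for all $i<n$. It \emph{spells} $a_1\cdots a_n$ if
$U_{a_i}(v_i)\in\F$ for all $i$. It is \emph{accepting} if it spells a word of
$L$ and $\First(v_1),\Last(v_n)\in\F$.

An ABox containing $\run$ is \emph{tidy} if it satisfies all ground instances of
(A1)--(C2), except possibly the instances of (C2) with $y=z$. A universal
sentence $\Tidy$ expresses this.

\begin{lemma}\label{lem:run}
Consider the policy $\Q_L$ and an ABox $\A$ with $\run\in\A$.
\begin{itemize}
\item[(a)] If $\A$ is not tidy, then $\run$ has a clash with at most three
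facts.
\item[(b)] If $\A$ contains $\test$ and an accepting path $v_1,\dots,v_n$, then
$\run$ has a clash with at most $2n+2$ facts.
\item[(c)] If $\A$ is tidy, then every clash for $\run$ contains $\test$ and an
accepting path.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take a violated instance that witnesses untidiness, and let $\C$ be its body
without $\run$. Then $\C$ satisfies (A1)--(C2) vacuously. It also satisfies
(D1)--(D3), because it contains $\test$ only when it is $\{\test,\Le(b,c)\}$
with $b\ne c$. So $\C$ is a censor. The head of the instance is $\bot$ or is
missing from $\A$, so no censor contains $\C\cup\{\run\}$.

(b) Let $\C$ consist of $\test$ and the facts that make the path accepting. No
rule body is satisfied in $\C$, so $\C$ is a censor. By (A1)--(A3), a censor
containing $\C\cup\{\run\}$ would contain $\acc$, which contradicts (D2).

(c) Let $\C$ be a clash for $\run$, so that $\run\notin\C$. The set
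$\A\setminus\{\test\}$ is a censor: rules (C2)--(D3) have $\test$ in their
bodies, the other rules hold in $\A$, and no rule has head $\test$. This censor
contains $\run$, so it does not contain $\C$. Hence $\test\in\C$. By (D1)--(D3),
$\C$ contains no fact $\Le(b,b)$, no nonterminal fact, and not $\acc$.

Suppose that $\C$ has no accepting path. Let $\C'$ consist of $\C$, $\run$, all
$\prec$-facts of $\A$, and all facts $X(b,c)$ such that some path in $\C$ from
$b$ to $c$ spells a word derivable from $X$. Since $\A$ satisfies (A1) and (A2),
we have $\C'\subseteq\A$. We check that $\C'$ satisfies every rule.
\begin{itemize}
\item (A1) and (A2) hold by construction, since every nonterminal fact of $\C'$
comes from a path in $\C$. The body of (A3) would give an accepting path in
$\C$.
\item (B1)--(B4) hold because they hold in $\A$ and $\C'$ has all the
$\prec$-facts of $\A$.
\item (C1) and (D2) hold because $\acc\notin\C'$, and (D3) holds because
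$\run\in\C'$.
\item Every fact $\Le(b,c)$ of $\C'$ lies in $\C$, so $b\ne c$. This gives (D1)
and, by tidiness, (C2).
\end{itemize}
Thus $\C'$ is a censor containing $\C\cup\{\run\}$, a contradiction. \qed
\end{proof}

Reachability is not FO-definable, but we now need it only in tidy ABoxes that
contain $\test$. Write $x\preceq y$ for $x\prec y\lor x=y$, let
$[s,t]=\{x\mid s\preceq x\preceq t\}$, and define
\[
\Path(s,t)\ =\ s\preceq t\ \land\
\forall x\,\big(s\preceq x\land x\prec t\ra\exists y\,S(x,y)\big).
\]

\begin{lemma}\label{lem:path}
Let $\A$ be tidy, with $\run,\test\in\A$.
\begin{itemize}
\item[(a)] If $\A$ has an accepting path, then $\acc\in\A$.
\item[(b)] If $\acc\in\A$, then $\A$ has a path from $s$ to $t$ iff $\Path(s,t)$
holds. In that case $\prec$ orders $[s,t]$ linearly, and every such path lists
$[s,t]$ in increasing order.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from (A1)--(A3). For (b), rules (B1)--(B3) make $\prec$ a
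strict partial order containing $S$. Since $\A$ contains both $\acc$ and
$\test$, rule (C1) and the instances of (C2) with $y\ne z$
give~\eqref{eq:succ}.

Let $s=v_1,\dots,v_n=t$ be a path. Then $v_1\prec\dots\prec v_n$, so all $v_i$
lie in $[s,t]$. Given $x\in[s,t]$, take the largest $i$ with $v_i\preceq x$. If
$v_i\ne x$, then $i<n$, and \eqref{eq:succ} gives $v_{i+1}\preceq x$, against
the choice of $i$. So $[s,t]=\{v_1,\dots,v_n\}$, and $\Path(s,t)$ holds.

Conversely, assume $\Path(s,t)$. Each $x\in[s,t]\setminus\{t\}$ has an
$S$-successor $y$. We have $x\prec y$, and $y\preceq t$ by~\eqref{eq:succ}.
Following successors from $s$ thus gives a strictly increasing sequence in the
finite set $[s,t]$, which must end at $t$. \qed
\end{proof}

\begin{lemma}\label{lem:rewrite}
If $L$ is star-free, then $\run$ has a rewriting for $\Q_L$.
\end{lemma}
\begin{proof}
Let $\varphi$ define $L$. Obtain $\varphi^{[s,t]}$ by replacing $<$ with $\prec$
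and restricting all quantifiers to $[s,t]$. Let $\Word_L$ be the sentence
\[
\exists s,t\,\Big(\First(s)\land\Last(t)\land\Path(s,t)\land
\big(\forall x\in[s,t]\ \textstyle\bigvee_{a\in\Delta}U_a(x)\big)
\land\varphi^{[s,t]}\Big).
\]
By (B4), no element of a tidy ABox carries two letters. So by
Lemma~\ref{lem:path}, a tidy ABox containing $\run$ and $\test$ has an accepting
path iff it satisfies $\acc\land\Word_L$. By Lemmas~\ref{lem:basic}(a)
and~\ref{lem:run}, the sentence
\begin{equation}\label{eq:rew}
\run\land\Tidy\land\neg(\test\land\acc\land\Word_L)
\end{equation}
is a rewriting of $\run$. \qed
\end{proof}

For the converse direction, we encode a word $w=a_1\cdots a_n$ by the ABox
$\A_w$ that consists of the following facts, with $i,j$ ranging over
$1,\dots,n$:
\begin{itemize}
\item $\run$, $\test$, $\acc$, $\First(1)$, $\Last(n)$, and $U_{a_i}(i)$ for all
$i$;
\item $S(i,i+1)$ for $i<n$, $\;i\prec j$ for $i<j$, and $\Le(i,j)$ for $i\le j$;
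\item $X(i,j)$ for all $i,j$ and all nonterminals $X$.
\end{itemize}

\begin{lemma}\label{lem:word}
In $\A_w$, the fact $\run$ has a clash iff $w\in L$. Every such clash has at
least $n$ facts.
\end{lemma}
\begin{proof}
The ABox $\A_w$ is tidy. Indeed, it contains all possible heads of (A1)--(A3),
and the other conditions are true of the order on $1,\dots,n$. Its only path
from $\First$ to $\Last$ is $1,\dots,n$, which spells $w$. The claims follow
from Lemma~\ref{lem:run}(b,c). \qed
\end{proof}

\section{From One Query to All Queries}\label{sec:all}

Lemma~\ref{lem:rewrite} says nothing about facts other than $\run$. We deal with
all of them at once by a general transformation.

Let $\Q$ be any full policy with a flag $\run$. For each predicate $R$ of its
signature, flags included, take two copies $R^1$ and $R^2$, of \emph{colours}
$1$ and $2$. For a set or conjunction of atoms $\F$, write $\F^i$ for its copy
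of colour $i$, and let $\F^{12}=\F^1\cup\F^2$ and $\bot^1=\bot$. The policy
$\Q^\sharp$ uses these copies and two uncoloured flags, $\on$ and $\goal$. Its
rules are:
\[
\begin{array}{l@{\quad}l@{\quad}l}
\text{(M1)}&R^1(\mathbf{x})\land T^2(\mathbf{y})\ra\on
  &\text{for all predicates $R,T$, with $\mathbf{x},\mathbf{y}$ disjoint}\\
\text{(M2)}&\on\land R^i(\mathbf{x})\ra R^{3-i}(\mathbf{x})
  &\text{for all predicates $R$ and $i=1,2$}\\
\text{(M3)}&\on\land q_b^1\ra q_h^1
  &\text{for all rules $q_b\ra q_h$ of $\Q$}\\
\text{(M4)}&\on\land\goal\ra\run^1.
\end{array}
\]

For an ABox $\B$ over the new signature, let
$\B^\circ=\{\alpha\mid\alpha^1,\alpha^2\in\B\}$. Censors of $\B$ refer to
$\Q^\sharp$, and censors of $\B^\circ$ refer to $\Q$. Call a set of facts
\emph{asleep} if it contains neither $\on$ nor facts of both colours. From the
rules, the censors of $\B$ are exactly:
\begin{itemize}
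\item the subsets of $\B$ that are asleep;
\item the \emph{awake} censors, which exist iff $\on\in\B$. These are the sets
$\{\on\}\cup\F^{12}$, where $\F$ is a censor of $\B^\circ$, and the sets
$\{\on,\goal\}\cup\F^{12}$, where in addition $\run\in\F$ and $\goal\in\B$.
\end{itemize}
So a violation of a rule of $\Q$ can be stored in a small censor that is asleep.
For a suitable colour, any fact other than $\goal$ wakes that censor up and
exposes the violation. The fact $\goal$ wakes nothing.

\begin{lemma}\label{lem:mask}
Let $k\ge2$ bound the number of atoms in the rule bodies of $\Q$.
\begin{itemize}
\item[(a)] Let $\goal\in\B$. If $\on\notin\B$, then $\goal$ has no clash.
Otherwise its clashes are the sets $\{\on\}\cup\F^{12}$ such that $\F$ is a
censor of $\B^\circ$ and no censor of $\B^\circ$ contains $\F\cup\{\run\}$.
Hence $\goal\in\iga(\B)$ iff $\on\notin\B$ or $\run\in\iga(\B^\circ)$.
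\item[(b)] Every fact $\delta\in\B\setminus\{\goal\}$ that has a clash has one
with at most $k$ facts.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A set that is asleep remains so when $\goal$ is added. So all clashes are
awake, and their form follows from the description of the awake censors. For the
last claim, use Lemma~\ref{lem:basic}(a), taking $\F=\emptyset$ when
$\run\notin\B^\circ$.

(b) Assume that $\delta$ has no clash with at most $k$ facts. Call $\D$ a
\emph{probe} if $\D$ is a censor with at most $k$ facts and $\D\cup\{\delta\}$
is not asleep. By the assumption, for every probe $\D$, some awake censor
contains $\D\cup\{\delta\}$.

We first show that $\B^\circ$ satisfies $\Q$. Let $\F\subseteq\B^\circ$ be the
body of a rule instance, and let $j$ be a colour that $\delta$ does not have.
The set $\F^j$ is nonempty and asleep, and $\delta$ is $\on$ or has the other
colour. So $\F^j$ is a probe, and $\F$ lies in a censor of $\B^\circ$. The head
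of the instance is therefore a fact of $\B^\circ$.

Thus $\B^\circ$ is its own greatest censor. Consequently, if $\B$ has awake
censors, then one of them contains all the others.

Now let $\C$ be any censor of $\B$. We show that it is not a clash for $\delta$.
If $\C\cup\{\delta\}$ is asleep, then it is a censor. Otherwise, it suffices to
place each fact of $\C\cup\{\delta\}$ in some awake censor.
\begin{itemize}
\item If $\C$ is awake, then $\C$ covers its own facts, and the probe $\{\on\}$
covers $\delta$.
\item If $\C$ is asleep, let $\C_0=\emptyset$ when $\delta=\on$. Otherwise let
$\C_0$ consist of one fact of $\C$ whose colour is opposite to that of $\delta$.
Such a fact exists because $\C\cup\{\delta\}$ is not asleep. Then $\C_0$ is a
probe, and so is $\C_0\cup\{\beta\}$ for each $\beta\in\C$. These probes cover
$\C\cup\{\delta\}$. \qed
\end{itemize}
\end{proof}

We can now prove the main result. Let $\P_L=\Q_L^\sharp$ and
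$\B_w=\A_w^{12}\cup\{\on,\goal\}$.

\begin{theorem}\label{thm:main}
Let $L\subseteq\Delta^+$ be context-free. The full policy $\P_L$ is computable
from a grammar for $L$, and has the following properties for the empty TBox.
\begin{itemize}
\item[(a)] For each $w\in\Delta^+$, $\goal$ is IGA-entailed in $\B_w$ iff
$w\notin L$.
\item[(b)] $\P_L$ has bounded clashes iff $L$ is finite.
\item[(c)] $\P_L$ is FO-rewritable iff $\goal$ has a rewriting iff $L$ is
star-free. There is a computable translation of sentences that turns every
rewriting of $\goal$ into a sentence defining $L$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We have $\B_w^\circ=\A_w$. Apply Lemmas~\ref{lem:word}
and~\ref{lem:mask}(a).

(b) By the same lemmas, for $w\in L$ the fact $\goal$ has a clash in $\B_w$, and
each of its clashes has at least $|w|$ facts. So clashes are unbounded if $L$ is
infinite. If $L$ is finite, then accepting paths have bounded length. By
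Lemma~\ref{lem:run}, whenever $\run$ has a clash under $\Q_L$, it has one of
bounded size. Lemma~\ref{lem:mask} then gives a bound for every fact under
$\P_L$.

(c) Let $L$ be star-free. The ABox $\B^\circ$ is FO-definable in $\B$, so
$\goal$ has a rewriting by Lemmas~\ref{lem:rewrite} and~\ref{lem:mask}(a).
Membership of the other facts in $\iga(\B)$ is FO-definable by
Lemmas~\ref{lem:mask}(b) and~\ref{lem:basic}(a,b). By Lemma~\ref{lem:basic}(c),
$\P_L$ is FO-rewritable.

Conversely, the elements of $\B_w$ are the positions of $w$ and the constant
$0$, and the relations of $\B_w$ are defined in $w$ by fixed FO formulas. Given
a sentence $\psi$, split each quantifier into the case of a position and the
case of $0$, and substitute these formulas. The result holds in $w$ iff $\psi$
holds in $\B_w$. If $\psi$ is a rewriting of $\goal$, then by (a) the negation
of the result defines $L$. \qed
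\end{proof}

\begin{example}\label{ex:aplus}
Let $L=a^+$, with productions $X_0\to a$ and $X_0\to X_0X_0$. Every BUCQ has a
rewriting for $\P_L$. Still, for $n>k$, the fact $\goal$ is withheld in
$\B_{a^n}$ although it is compatible with every censor of at most $k$ facts. So
a rewriting that tests only for clashes of bounded size discloses a fact that is
not IGA-entailed, whatever bound it uses. \hfill$\blacksquare$
\end{example}

\section{Negative Results}\label{sec:negative}

We first show that the rewritings of full policies have no normal form with a
fixed number of quantifier blocks.

\begin{theorem}\label{thm:depth}
For every $d\ge2$ there are a full policy, a ground atom and $\varepsilon>0$
such that, for the empty TBox:
\begin{itemize}
\item[(a)] the policy is FO-rewritable;
\item[(b)] for all large $N$, every depth-$d$ circuit that decides
IGA-entailment of the atom in ABoxes over $0,\dots,N$ has size at least
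$2^{N^\varepsilon}$.
\end{itemize}
Hence, for every $b$, some FO-rewritable full policy has a ground atom with no
prenex rewriting of at most $b$ quantifier blocks, even with arbitrary built-in
relations.
\end{theorem}
\begin{proof}
Let $\Delta_i=\{\mathtt0,\mathtt1,\#_1,\dots,\#_i\}$ and $L_0=\{\mathtt1\}$. For
$i\ge1$, let $L_i$ consist of the words of $\Delta_i^+$ in which some maximal
nonempty factor without $\#_i$ is not in $L_{i-1}$. A sentence for $L_i$ is
obtained by quantifying over the endpoints of the factor and relativizing a
sentence for $L_{i-1}$. So each $L_i$ is star-free, and in particular
context-free. We take the policy $\P_{L_{d+1}}$ and the atom $\goal$. Part (a)
follows from Theorem~\ref{thm:main}(c).

Let $\Phi$ be the formula of Proposition~\ref{prop:hastad} for
$n=\lfloor N/2\rfloor$. By De Morgan's laws, $\Phi$ or its negation is a tree
with $d+1$ levels of NAND gates and with literals at the leaves. Given a truth
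assignment, encode a leaf by its value. Encode a gate at height $i$ by the
encodings of its children, separated by $\#_i$. By induction, a node at height
$i$ is true iff its encoding lies in $L_i$.

The encoding $w$ of the root has a fixed length less than $2n$, and each of its
letters is fixed or is the value of a literal. So each input bit for $\B_w$ is a
constant or a literal. By Theorem~\ref{thm:main}(a), substituting these bits
into a circuit for $\goal$ gives a circuit for $\Phi$ or its negation, of no
greater size or depth. Dualizing the circuit if necessary, we obtain (b) from
Proposition~\ref{prop:hastad}, with a smaller $\varepsilon$.

Finally, a prenex sentence with $b$ quantifier blocks and any built-in relations
is evaluated by polynomial-size circuits of depth $b+c$, where $c$ is an
absolute constant. Take $d=b+c$. \qed
\end{proof}

Next, no semidecidable condition characterizes rewritability, and no rewriting
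algorithm is complete.

\begin{theorem}\label{thm:undec}
Let the TBox be empty.
\begin{itemize}
\item[(a)] The set of FO-rewritable full policies is $\Sigma^0_2$-complete. In
particular, neither it nor its complement is recursively enumerable.
\item[(b)] No algorithm, given an FO-rewritable full policy and a ground atom,
always returns a rewriting of the atom, or even an upper bound on the length of
a shortest one. This holds even if the algorithm may diverge on other policies.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:basic}(c), a policy is FO-rewritable iff there exists a
finite tuple of sentences that, in every ABox, agree with IGA-entailment of a
fixed finite list of atoms. Agreement in a given ABox is decidable, so the set
is in $\Sigma^0_2$.

For hardness, we reduce from the $\Sigma^0_2$-complete problem of whether a
Turing machine $M$ accepts finitely many inputs. We may assume that $M$ is as in
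Proposition~\ref{prop:valc}. Let $L_M$ be the set of nonempty words outside
$V_M$. If $M$ accepts finitely many inputs, then $L_M$ is cofinite and hence
star-free. Otherwise it is not regular. By Theorem~\ref{thm:main}(c), the map
$M\mapsto\P_{L_M}$ is a reduction.

(b) Given a machine $M_0$, construct a machine $M$ as in
Proposition~\ref{prop:valc} that rejects all nonempty inputs, and accepts the
empty input iff $M_0$ halts on it. In either case $\P_{L_M}$ is FO-rewritable.
Suppose that we could compute a bound on the length of a shortest rewriting of
$\goal$. Up to renaming variables, finitely many sentences lie within the bound.
Translate each of them as in Theorem~\ref{thm:main}(c), and then into a complete
deterministic finite automaton. Let $n$ be the largest number of states
obtained.

One of these automata recognizes $L_M$. So if $V_M$ is nonempty, it contains a
word of length at most $n$. This can be checked, and we have decided whether
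$M_0$ halts, a contradiction. \qed
\end{proof}

Finally, we separate all the conditions considered so far. The last separation
adapts the use of logarithmic counting in the refutation of the Crane Beach
conjecture~\cite{BILST05}.

\begin{theorem}\label{thm:chain}
For full policies and the empty TBox, each of the following properties implies
the next, and none of these implications can be reversed:
\begin{enumerate}
\item the policy is expandable;
\item it has bounded clashes;
\item it is FO-rewritable;
\item IGA-entailment of every BUCQ is in $\aczero$ in data complexity.
\end{enumerate}
\end{theorem}
\begin{proof}
The implications follow from Lemma~\ref{lem:basic}(d) and the $\aczero$
evaluation of FO sentences. Example~\ref{ex:aplus} separates 2 from 3.

To separate 1 from 2, take $\P_L$ with $L$ finite. Its rules derive $1\prec^1n$
from $\on$, $\run^1$ and the facts $i\prec^1i+1$ for $1\le i<n$. All these $n-1$
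facts are needed, because no copy of $S$ or $\test$ can be derived. So the CQ
$x\prec^1y$ has no UCQ rewriting, and the policy is not expandable.

To separate 3 from 4, let $\Delta=\{\mathtt0,\mathtt1,\#\}$ and
$H=\{b_0\#b_1\#\cdots\#b_{2^m-1}\mid m\ge1\}$. Here $b_i$ is the $m$-bit
representation of $i$, least significant bit first. Let $L=\Delta^+\setminus H$.
Split a nonempty word at the symbols $\#$ into possibly empty blocks. The word
lies in $L$ iff one of the following holds:
\begin{itemize}
\item[(i)] the first block is not in $\mathtt0^+$, the last block is not in
$\mathtt1^+$, or a block other than the last is in $\mathtt1^+$;
\item[(ii)] two consecutive blocks have different lengths;
\item[(iii)] there are consecutive blocks $u,v$ and $j\le\min(|u|,|v|)$ with
$v_j\ne u_j\oplus(u_1\land\dots\land u_{j-1})$.
\end{itemize}
Condition (i) is regular. A nondeterministic pushdown automaton checks (ii) or
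(iii) by guessing the blocks and storing $|u|$ or $j$ on its stack. So $L$ is
context-free. The lengths $(m+1)2^m-1$ of the words of $H$ contain no infinite
arithmetic progression, so $H$ and $L$ are not regular. By
Theorem~\ref{thm:main}(c), $\P_L$ is not FO-rewritable.

In the proofs of Lemma~\ref{lem:rewrite} and of rewritability in
Theorem~\ref{thm:main}(c), star-freeness was used only for $\varphi^{[s,t]}$.
Property~4 therefore follows if we can test in $\aczero$ whether a linearly
ordered, labelled interval $[s,t]$ of an ABox with $N$ constants spells a word
of $L$. The word has length at most $N$. If some block is longer than $\log_2N$,
the word is in $L$.

For each position, the set of positions up to it in its block is FO-definable.
By Proposition~\ref{prop:count}, a circuit can thus detect a long block and, if
there is none, compute the offset of every position within its block. Conditions
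(i)--(iii) are FO-expressible from the order, the letters and equality of
offsets. This gives the required circuit. \qed
\end{proof}

\section{Expandability with a Nonempty TBox}\label{sec:tbox}

For a TBox $\T$, a GA censor is a set $\C$ of facts entailed by $\T\cup\A$ such
that, whenever $\T\cup\C$ entails a ground instance of the body of an ED, it
entails the corresponding instance of the head. A query is IGA-entailed if it
follows from $\T$ and the intersection of the optimal censors. A policy is
expandable w.r.t.\ $\T$ if its EDs other than denials, with $K$ erased, form a
UCQ-rewritable set of rules together with $\T$.

Theorem~4 of the July 2025 version of~\cite{MRR25} states that IGA-entailment is
FO-rewritable for all full policies that are expandable w.r.t.\ a $\dlliter$
TBox. Lemma~\ref{lem:basic}(d) confirms this for the empty TBox. It fails in
general, because erasing $K$ lets a rule fire on anonymous individuals to which
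the ED does not apply.

\begin{proposition}\label{prop:tbox}
There are a $\dlliter$ TBox $\T$, a full policy that is expandable w.r.t.\ $\T$,
and a ground atom whose IGA-entailment is NL-hard in data complexity and is not
FO-rewritable.
\end{proposition}
\begin{proof}
Let $\T=\{\exists E^-\sqsubseteq\exists R\}$, and let the policy consist of
\[
\forall y,z\,\big(K\,R(y,z)\ra K\,V(y)\big),\qquad
\forall x,y\,\big(K(V(x)\land E(x,y))\ra K\,V(y)\big).
\]
With $K$ erased, $\T$ and the first rule entail $E(x,y)\ra V(y)$, and hence the
second rule. So the whole set is equivalent to the $\dlliter$ TBox
$\{\exists E^-\sqsubseteq\exists R,\ \exists R\sqsubseteq V\}$, which is
UCQ-rewritable~\cite{CDLLR07}. The policy is therefore expandable.

Given a directed graph with nodes $s\ne t$, let $\A$ contain $E(u,v)$ for each
edge $(u,v)$, and $V(v)$ for each node $v\ne t$. For $\C\subseteq\A$, the theory
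$\T\cup\C$ entails no fact outside $\C$. So the first ED never applies, and the
censors are the subsets of $\A$ closed under the second.

If $t$ is reachable from $s$, the set of all $E$-facts is a clash for $V(s)$.
Otherwise, every censor remains a censor after adding $V(v)$ for all nodes $v$
reachable from $s$. So $V(s)$ is IGA-entailed iff $t$ is not reachable from $s$.
This property is NL-hard and is not FO-definable. \qed
\end{proof}

The policy above is neither linear nor acyclic. It therefore does not contradict
FO-rewritability for the two classes used in the experiments of~\cite{MRR25}.

\section{Conclusions}\label{sec:conclusions}

For the empty TBox, the method of~\cite{MRR25} extends from expandable full
policies to all full policies with bounded clashes. We have shown that these are
only some of the FO-rewritable ones. The others can require any number of
quantifier alternations, and their rewritings cannot in general be computed.
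Since optimal censors are then subset repairs, the results also apply to the
intersection of the subset repairs of a database under full tuple-generating
dependencies and denials with constants.

Our policies are designed for the lower bounds. They use rules with disconnected
bodies and rules with binary heads. We do not know whether FO-rewritability
implies bounded clashes when all bodies are connected, or when all heads are
unary. A positive answer would give a class of policies for which testing small
clashes is a complete rewriting method.

\end{document}
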